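\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{Thompson Sampling for Real-Valued Combinatorial Pure Exploration:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the GenTS-Explore algorithm of Nakamura and Sugiyama, which looks for the best action in a finite set $\A\subset\mathbb{R}^d$ by pulling $d$ stochastic arms. Their main theorem asserts that it errs with probability at most $\delta$ and bounds its sample complexity. As printed, the theorem is false: we give instances on which $\delta$ is exponentially small in $d$ and the error probability is at least $1/2-o(1)$. We give a short, self-contained proof of the theorem under one extra condition, $|\A|\ge 2^m\delta^{1/6}$, where $m\le d$ is the largest number of coordinates in which two actions differ. The proof covers every instance once the number $|\A|$ is replaced by $\max\{|\A|,2^m\}$, and the counterexample shows that an exponential dependence on $m$ cannot be avoided. A single subadditivity inequality replaces the original case analysis for both arm selection strategies.
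\end{abstract}

\section{Introduction}

In combinatorial pure exploration of the multi-armed bandit (CPE-MAB), a player samples $d$ arms with unknown mean vector $\bmu$ in order to maximize $\bmu^\top\bpi$ over a known set of actions $\A\subseteq\{0,1\}^d$ \citep{Chen2014}. The real-valued version (R-CPE-MAB) allows any finite $\A\subset\mathbb{R}^d$, and so includes transport, knapsack and production planning problems. Such sets are usually too large to list, and are accessed through a linear optimization oracle.

For binary actions, \citet{WangZhu2022} proposed TS-Explore, which calls the oracle on Gaussian perturbations of the sample means. \citet{NS2024} extended it to real-valued actions under the name GenTS-Explore. Their main result, Theorems~4 and~5 of the arXiv version, is a correctness and sample complexity guarantee for two arm selection strategies. For each strategy, the proof is a long argument by contradiction with two cases.

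Both papers treat the sample means as independent and unbiased, although the numbers of pulls depend on the rewards. Adaptive sampling is known to bias sample means \citep{Nie2018,Shin2019}, and the biases can add up over coordinates \citep[Exercise~20.2]{LS2020}. We show that this happens to GenTS-Explore itself (Theorem~\ref{thm:counter}). The guarantee therefore cannot be proved in the generality in which it was stated.

In this paper, we prove the guarantee under a condition that is sharp up to constants in the exponent (Theorem~\ref{thm:main}). We regard the maximum over the Gaussian perturbations as a random index $I(\bv)$ of a direction $\bv$. GenTS-Explore then becomes a gap-index algorithm, like those of \citet{Gabillon2012}, \citet{Xu2018}, \citet{Reda2021} and \citet{NS2023}. Being a maximum of linear functions, $I$ is subadditive, and this does the work of the case analysis.

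\section{Problem Formulation}

Each arm $s\in[d]=\{1,\dots,d\}$ yields i.i.d.\ rewards $X_{s,1},X_{s,2},\dots$ with mean $\mu_s$, independently of the other arms. The rewards are $R$-sub-Gaussian for a known $R>0$, that is, $\E[e^{\lambda(X_{s,1}-\mu_s)}]\le e^{R^2\lambda^2/2}$ for all real $\lambda$. \emph{Round $t$} begins when $t$ pulls have been made. At that moment, $T_s(t)$ is the number of pulls of arm $s$ and $\hat{\bmu}(t)$ is the vector of sample means. We write
\[
\|\bv\|_t^2=\sum_{s=1}^d\frac{v_s^2}{T_s(t)}.
\]

\subsection{Technical Assumptions}

As in \citet{NS2024}, the set $\A$ is finite, the maximizer $\bpi^*$ of $\bmu^\top\bpi$ over $\A$ is unique, and $\mathrm{Oracle}(\boldsymbol{\nu})$ returns a maximizer of $\boldsymbol{\nu}^\top\bpi$ over $\A$.

\subsection{Hardness Measures}

Let $\Delta_{\bpi}=\bmu^\top(\bpi^*-\bpi)$. The following quantities are those of \citet{NS2024}. In them, $\bpi$ ranges over the actions with $\pi_s\ne\pi^*_s$, and $\bpi'$ over all actions:
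\[
\Delta_{(s)}=\min_{\bpi}\frac{\Delta_{\bpi}}{|\pi^*_s-\pi_s|},\qquad
U_s=\max_{\bpi,\bpi'}\frac{\sum_{j}(\pi_j-\pi'_j)^2}{(\pi^*_s-\pi_s)^2},\qquad
V_s=\max_{\bpi,\bpi'}\frac{|\pi_s-\pi'_s|\sum_j|\pi_j-\pi'_j|}{(\pi^*_s-\pi_s)^2}.
\]
The hardness measures are $\mathbf{H}^{\mathrm N}=\sum_s U_s/\Delta_{(s)}^2$ and $\mathbf{H}^{\mathrm R}=\sum_s V_s/\Delta_{(s)}^2$. An arm on which all actions agree contributes $0$. We need one more parameter,
\[
m=\max_{\bpi,\bpi'\in\A}\bigl|\{s\in[d] : \pi_s\ne\pi'_s\}\bigr|.
\]

\section{GenTS-Explore Algorithm}

We first recall the algorithm. We then state the results and compare them with earlier work. The proofs are in the appendix.

\subsection{Outline of the GenTS-Explore Algorithm}

The inputs are $0<\delta\le q\le 0.1$ and a number $K\ge|\A|$. \emph{The algorithm of \citet{NS2024} is the case $K=|\A|$.} Define $\phi$ by $\Pr[\mathcal{N}(0,1)\ge\phi]=q$, and for real $t\ge1$ put
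\[
L(t)=\log\frac{12K^2t^2}{\delta},\qquad
M(t)=\left\lceil\frac{L(t)}{q}\right\rceil,\qquad
C(t)=\frac{4R^2L(t)}{\phi^2}.
\]
We have $\phi>1$. Also $\phi^2\ge c\log(1/q)$ for an absolute $c>0$, since the ratio $\phi^2/\log(1/q)$ is positive and continuous on $(0,0.1]$ and tends to $2$ as $q\to0$.

The algorithm pulls every arm once. In rounds $t=d,d+1,\dots$ it does the following.
\begin{enumerate}
\item Compute $\hat{\bpi}=\mathrm{Oracle}(\hat{\bmu}(t))$.
\item For $k\le M(t)$ and $s\in[d]$, draw independent $\theta^k_s\sim\mathcal{N}(\hat\mu_s(t),C(t)/T_s(t))$. Compute $\tilde{\bpi}^k=\mathrm{Oracle}(\bth^k)$.
\item If $\tilde{\bpi}^k=\hat{\bpi}$ for all $k$, stop and output $\hat{\bpi}$.
\item Otherwise, let $\tilde{\bpi}$ be the $\tilde{\bpi}^k$ with the largest value of $(\bth^k)^\top(\tilde{\bpi}^k-\hat{\bpi})$. Put $\bu=\tilde{\bpi}-\hat{\bpi}$ and pull the arm $p$ specified next.
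\end{enumerate}

\subsubsection*{Arm Selection Strategies}

The \emph{naive} strategy and the \emph{R-CPE-MAB} strategy pull, respectively,
\[
p\in\argmin_{s:\,u_s\ne0}T_s(t)
\qquad\text{and}\qquad
p\in\argmax_{s\in[d]}\frac{u_s^2}{T_s(t)(T_s(t)+1)}.
\]
Almost surely each $\bth^k$ has a unique best action. Hence $\bu\ne\bzero$ in step~4, and $u_p\ne0$ under both strategies.

\subsection{Sample Complexity Upper Bounds of the GenTS-Explore Algorithm}

\begin{theorem}\label{thm:main}
Let $H=\mathbf{H}^{\mathrm N}$ for the naive strategy and $H=\mathbf{H}^{\mathrm R}$ for the R-CPE-MAB strategy. Suppose that $q\in[\delta,0.1]$, $K\ge|\A|$ and
\begin{equation}\label{eq:cond}
K\ge 2^m\delta^{1/6}.
\end{equation}
Then, with probability at least $1-\delta$, GenTS-Explore outputs $\bpi^*$ after at most
\begin{equation}\label{eq:bound}
2d+\mathcal{O}\left(R^2H\,\frac{\bigl(\log(K(1+R^2H))+\log\frac1\delta\bigr)^2}{\log\frac1q}\right)
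\end{equation}
pulls, where the implied constant is absolute. For $q=\delta$ this is
$2d+\mathcal{O}\bigl(R^2H\bigl(\log\frac1\delta+\log^2(K(1+R^2H))\bigr)\bigr)$.
\end{theorem}

The next theorem shows that \eqref{eq:cond} cannot be dropped. It cannot even be replaced by the condition $K\ge e^{m/400}$.

\begin{theorem}\label{thm:counter}
Let $n$ be large and odd, $q=\delta=e^{-n/300}$, and $n+2\le K\le e^{n/300}$. There is an instance with $R=1$, $d=m=n+1$ and $|\A|=n+2$ on which GenTS-Explore, with either strategy, outputs a suboptimal action with probability at least $1/2-o(1)$ as $n\to\infty$. In particular, this holds for $K=|\A|$.
\end{theorem}

\subsubsection*{Comparison with the Original Statement}

For $K=|\A|$, \eqref{eq:bound} is the bound of \citet{NS2024}, except that they omit $2d$ and write $H$ for $1+R^2H$ inside the logarithm. For fixed $R$ and $H\ge d$ the two forms have the same order. A term of order $d$ is needed in general, because scaling $\bmu$ up sends $H$ to $0$ while the first $d$ pulls remain.

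The one substantive difference is \eqref{eq:cond}. It leaves the following.
\begin{itemize}
\item If $|\A|\ge2^m$, the original algorithm has the claimed guarantee for all $\delta$ and $q$. Examples are top-$k$ selection with $d\ge4k$, spanning trees of a complete graph on at least $6$ vertices, and $n\times n$ assignment with $n\ge9$.
\item On every instance, the original algorithm has the claimed guarantee for $\delta\le(|\A|/2^m)^6$. Thus the comparison that \citet{NS2024} make with their lower bound as $\delta\to0$ stands.
\item On every instance and for all $\delta$ and $q$, one may take $K=\max\{|\A|,2^m\}$. If $|\A|\ge a^d$ for a fixed $a>1$, the exponential regime for which the algorithm was designed, then $\log K=\mathcal{O}(\log|\A|)$ and the order of the bound is unchanged.
\end{itemize}

\subsubsection*{Comparison with Existing Works in the Ordinary CPE-MAB}

For binary actions and rewards in $[0,1]$, the algorithm with $R=1/2$ is TS-Explore. \citet{WangZhu2022} suggest running it with $K=2^d$ when $|\A|$ is unknown, and Theorem~\ref{thm:main} covers that variant. Our counterexample uses a non-binary action, so it does not refute their theorem for $K=|\A|$.

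\subsubsection*{Comparison with Existing Proofs}

The original proof splits each difference of actions into its positive and negative parts, and treats the cases $\tilde\pi_p\ne\pi^*_p$ and $\hat\pi_p\ne\pi^*_p$ separately, once for each strategy. Inequality~\eqref{eq:key} below replaces all of this. The plan of bounding the gaps of both candidates by one confidence width comes from the analysis of deterministic gap indices \citep{Xu2018,Reda2021}. Those analyses use two-sided confidence bounds for all pairs of actions. Here a one-sided bound in the directions $\bpi^*-\bpi$ suffices.

Lemma~\ref{lem:index} contains the Gaussian estimates of \citet{WangZhu2022}, arranged so that no conditioning on a concentration event is needed. Lemma~\ref{lem:conc} replaces the invalid independence step. Its ingredients are classical: a line-crossing inequality \citep[see][]{Howard2020}, peeling, and the pooling of exponential bounds across arms \citep{Magureanu2014,KK2021}. The confidence regions of \citet{KK2021} cost a $\log\log$ term for each arm. Fixing the direction first reduces the cost to a constant for each arm, which is what gives \eqref{eq:cond}.

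\section{Conclusion}

The guarantee for GenTS-Explore follows from two tail bounds and the subadditivity of its random index. It requires $\log(K/\delta)$ to be at least a constant multiple of $m$, to absorb the bias of adaptive sampling. We do not know whether this requirement can be removed for binary actions.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2014)]{Chen2014}
S.~Chen, T.~Lin, I.~King, M.~R. Lyu and W.~Chen.
Combinatorial pure exploration of multi-armed bandits. In \emph{NeurIPS}, 2014.

\bibitem[Gabillon et~al.(2012)]{Gabillon2012}
V.~Gabillon, M.~Ghavamzadeh and A.~Lazaric.
Best arm identification: A unified approach to fixed budget and fixed confidence. In \emph{NeurIPS}, 2012.

\bibitem[Howard et~al.(2020)]{Howard2020}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon.
Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys}, 17:257--317, 2020.

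\bibitem[Kaufmann and Koolen(2021)]{KK2021}
E.~Kaufmann and W.~M. Koolen.
Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Magureanu et~al.(2014)]{Magureanu2014}
S.~Magureanu, R.~Combes and A.~Proutiere.
Lipschitz bandits: Regret lower bounds and optimal algorithms. In \emph{COLT}, 2014.

\bibitem[Nakamura and Sugiyama(2023)]{NS2023}
S.~Nakamura and M.~Sugiyama.
A fast algorithm for the real-valued combinatorial pure exploration of multi-armed bandit. arXiv:2306.09202, 2023.

\bibitem[Nakamura and Sugiyama(2024)]{NS2024}
S.~Nakamura and M.~Sugiyama.
Thompson sampling for real-valued combinatorial pure exploration of multi-armed bandit. In \emph{AAAI}, 2024. arXiv:2308.10238.

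\bibitem[Nie et~al.(2018)]{Nie2018}
X.~Nie, X.~Tian, J.~Taylor and J.~Zou.
Why adaptively collected data have negative bias and how to correct for it. In \emph{AISTATS}, 2018. arXiv:1708.01977.

\bibitem[R\'eda et~al.(2021)]{Reda2021}
C.~R\'eda, E.~Kaufmann and A.~Delahaye-Duriez.
Top-$m$ identification for linear bandits. In \emph{AISTATS}, 2021. arXiv:2103.10070.

\bibitem[Shin et~al.(2019)]{Shin2019}
J.~Shin, A.~Ramdas and A.~Rinaldo.
Are sample means in multi-armed bandits positively or negatively biased? In \emph{NeurIPS}, 2019. arXiv:1905.11397.

\bibitem[Wang and Zhu(2022)]{WangZhu2022}
S.~Wang and J.~Zhu.
Thompson sampling for (combinatorial) pure exploration. In \emph{ICML}, PMLR 162:23470--23483, 2022.

\bibitem[Xu et~al.(2018)]{Xu2018}
L.~Xu, J.~Honda and M.~Sugiyama.
A fully adaptive algorithm for pure exploration in linear bandits. In \emph{AISTATS}, 2018. arXiv:1710.05552.

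\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Dividing the rewards by $R$ multiplies $H$ by $R^2$, so we may assume $R=1$. Using the draws of round $t$, define
\[
I_t(\bv)=\max_{k\le M(t)}(\bth^k)^\top\bv .
\]
This function is subadditive. Exchanging the maxima over $k$ and over $\bpi$ gives, almost surely, the following description of steps~3 and~4:
\begin{equation}\label{eq:alg}
\text{stop if } \max_{\bpi\in\A}I_t(\bpi-\hat{\bpi})\le0;\qquad
\text{otherwise } \tilde{\bpi}\in\argmax_{\bpi\in\A}I_t(\bpi-\hat{\bpi}).
\end{equation}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:index}
Let $b_t=5L(t)/\phi$. With probability at least $1-\delta/2$, in every round $t$ and for every difference $\bv$ of two actions,
\[
2\sqrt{L(t)}\,\|\bv\|_t\;\le\; I_t(\bv)-\hat{\bmu}(t)^\top\bv\;\le\; b_t\|\bv\|_t .
\]
\end{lemma}

\begin{proof}
Fix $t$ and $\bv\ne\bzero$, and drop the argument $t$ from $C$, $L$ and $M$. Conditionally on the past,
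\begin{equation}\label{eq:gauss}
I_t(\bv)-\hat{\bmu}(t)^\top\bv=\sqrt{C}\,\|\bv\|_t\,G,
\end{equation}
where $G$ is the maximum of $M$ independent standard Gaussians. Both inequalities hold if $\phi\le G\le\sqrt{6L}$. Now $\Pr[G<\phi]=(1-q)^M\le e^{-L}$. Since $M\le(L+1)/\delta\le e^{2L}$, also $\Pr[G>\sqrt{6L}]\le Me^{-3L}\le e^{-L}$. The total failure probability is at most $\sum_{t\ge1}2K^2e^{-L(t)}\le\delta/2$.
\end{proof}

The second lemma is the only place where \eqref{eq:cond} is used. It relies on Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, in every round $t$ and for every $\bv=\bpi^*-\bpi$ with $\bpi\in\A$,
\[
(\bmu-\hat{\bmu}(t))^\top\bv\le2\sqrt{L(t)}\,\|\bv\|_t .
\]
\end{lemma}

\begin{proof}
We take a supremum over the number of pulls, which makes the arms independent. Let
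\[
S_s(n)=\sum_{i=1}^n(\mu_s-X_{s,i}),\qquad
Y_s(a)=\sup_{n\ge1}\frac{aS_s(n)-\frac34a^2}{n}.
\]
Let $a\ne0$, $y>0$ and $\eta=2y/a$. If $Y_s(a)>y$, then $\eta S_s(n)-n\eta^2/2>3y/2$ for some $n$. By Ville's inequality for $\exp(\eta S_s(n)-n\eta^2/2)$, this has probability at most $e^{-3y/2}$. Hence $\E[e^{Y_s(a)}]\le1+\int_0^\infty e^{y}e^{-3y/2}\,dy=3$, while $Y_s(0)=0$.

Fix $\bv\ne\bzero$ and scale it so that $\sum_sv_s^2=1$. It has at most $m$ nonzero coordinates. For $r\in\{1,1.5,1.5^2,\dots\}$ put $\lambda_r=1.5\sqrt{rL(r)}$. By independence and Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\Bigl[\sum_{s}Y_s(\lambda_rv_s)\ge1.3L(r)\Bigr]\le3^me^{-1.3L(r)}\le Ke^{-L(r)}=\frac{\delta}{12Kr^2},
\end{equation}
because \eqref{eq:cond} gives $3^m\le2^{1.6m}\le K^{1.6}\delta^{-0.3}\le Ke^{0.3L(r)}$.

Suppose the claim fails for $\bv$ in round $t$. Since $1\le\|\bv\|_t^{-2}\le t$, there is a grid point $r\le t$ with $r\le\|\bv\|_t^{-2}<1.5r$. Then $z=1.5\sqrt r\,\|\bv\|_t$ lies in $[1.2,1.5]$, and
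\[
\sum_sY_s(\lambda_rv_s)\ge\lambda_r(\bmu-\hat{\bmu}(t))^\top\bv-\tfrac34\lambda_r^2\|\bv\|_t^2
\ge\bigl(2z-\tfrac34z^2\bigr)L(r)\ge1.3L(r).
\]
So one of the events in \eqref{eq:markov} occurs. There are at most $K$ directions and $\sum_rr^{-2}=1.8$, so the total probability is at most $\delta/2$.
\end{proof}

\subsection{An Upper Bound for Both Arm Selection Strategies}

With probability at least $1-\delta$ the conclusions of both lemmas hold, and we assume so from now on. Together they give $\Delta_{\bpi}\le I_t(\bpi^*-\bpi)$ for every action $\bpi$. If the algorithm stops, then $\Delta_{\hat{\bpi}}\le I_t(\bpi^*-\hat{\bpi})\le0$ by \eqref{eq:alg}, so it outputs $\bpi^*$.

Suppose instead that it pulls arm $p$ in round $t$. By \eqref{eq:alg}, $I_t(\bpi^*-\hat{\bpi})\le I_t(\bu)$. Subadditivity now gives, for both $\bpi\in\{\hat{\bpi},\tilde{\bpi}\}$,
\begin{equation}\label{eq:key}
\Delta_{\bpi}\le I_t(\bpi^*-\bpi)\le I_t(\bu)+I_t(\hat{\bpi}-\bpi)\le2b_t\|\bu\|_t .
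\end{equation}
The last step is Lemma~\ref{lem:index}: the vector $\hat{\bpi}-\bpi$ is $\bzero$ or $-\bu$, and the two empirical terms add up to $\hat{\bmu}(t)^\top(\tilde{\bpi}-\bpi)\le0$.

Write $T_s=T_s(t)$. The naive strategy ensures $T_p\|\bu\|_t^2\le\sum_su_s^2$. The R-CPE-MAB strategy ensures $|u_s|/T_s\le\sqrt2\,|u_p|/T_p$ for all $s$, because $T^2\le T(T+1)\le2T^2$ for $T\ge1$. It therefore ensures $T_p\|\bu\|_t^2\le\sqrt2\,|u_p|\sum_s|u_s|$.

Let $W_p$ be $U_p$ for the first strategy and $V_p$ for the second. Since $u_p\ne0$, some $\bpi\in\{\hat{\bpi},\tilde{\bpi}\}$ has $\pi_p\ne\pi^*_p$. We use the definition of $W_p$ (with the other candidate as $\bpi'$), the definition of $\Delta_{(p)}$, and \eqref{eq:key}, in this order:
\[
T_p\le\frac{\sqrt2\,W_p\,(\pi^*_p-\pi_p)^2}{\|\bu\|_t^2}
\le\frac{\sqrt2\,W_p\,\Delta_{\bpi}^2}{\Delta_{(p)}^2\|\bu\|_t^2}
\le6b_t^2\,\frac{W_p}{\Delta_{(p)}^2}.
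\]

\subsection{Obtaining Theorem~\ref{thm:main}}

Let $t$ be any round that is reached. Apply the last bound to the latest pull of each arm that has been pulled more than once. Since $b_t$ increases with $t$, summing over the arms gives
\[
t\le d+BL(t)^2,\qquad\text{where } B=150H/\phi^2 .
\]
If $t>2d$, then $t\le2BL(t)^2$, and so $L(t)\le L(1)+2\log(2B)+4\log L(t)$. As $4\log x\le x/2+5$ and $\phi>1$, we get
\[
L(t)\le2L(1)+4\log(2B)+10=\mathcal{O}\Bigl(\log(K(1+H))+\log\tfrac1\delta\Bigr).
\]
Substituting this into $t\le2BL(t)^2$ and using $\phi^2\ge c\log(1/q)$ bounds every round reached by \eqref{eq:bound}. In particular, the algorithm stops. The form for $q=\delta$ follows from $(x+y)^2\le2x^2+2y^2$ and $\log(1/\delta)>1$. \qed

\section{Proof of Theorem~\ref{thm:counter}}

This section is not needed for Theorem~\ref{thm:main}. We build an instance on which the algorithm pulls again exactly those arms whose first reward was high.

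\paragraph{Step (1): The instance.}
Let $d=n+1$ and $\beta=2\sqrt{L(d)}$. Since $n/300\le L(d)\le n/100+\mathcal{O}(\log n)$, we have $\beta\to\infty$ and $\beta\le(0.2+o(1))\sqrt n$. With $\be_s$ the standard basis vectors of $\mathbb{R}^d$, let
\[
\A=\{\bzero,\be_1,\dots,\be_n,\bw\},\qquad \bw=\tfrac1n(1,\dots,1)^\top .
\]
These are the vertices of a simplex. Each is thus the unique optimum of some linear objective, so $\A$ is an action set in the sense of \citet{NS2024}. Arm $s\le n$ pays $-\beta+1$ or $-\beta-1$ with equal probability, and arm $n+1$ always pays $n\beta+\frac12$. All arms are $1$-sub-Gaussian. Since $\bmu^\top\be_s=-\beta<0$ and $\bmu^\top\bw=1/(2n)>0$, the unique best action is $\bw$.

\paragraph{Step (2): Three random events.}
For $d\le t\le2d$ we have $L(d)\le L(t)\le L(d)+\log4$. Hence $\sqrt{C(t)}\,\phi=2\sqrt{L(t)}\in[\beta,\beta+o(1)]$. Moreover $C(t)=\mathcal{O}(1)$, as $\phi^2\ge cn/300$. Let $\epsilon=n^{-1/4}$. Shifting the Gaussian density gives $\Pr[\mathcal{N}(0,1)>\phi+\epsilon]\le qe^{-\epsilon\phi}$. The variable $G$ in \eqref{eq:gauss} therefore satisfies
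\[
\Pr\bigl[G\notin[\phi,\phi+\epsilon]\bigr]\le e^{-L(t)}+(L(t)+1)e^{-\epsilon\phi}=e^{-\Omega(n^{1/4})}.
\]
We take a union bound over $\mathcal{O}(n^2)$ pairs $(t,\bpi)$. With probability $1-o(1)$, in every round $t\le2d$ and for every action $\bpi\ne\bzero$,
\begin{equation}\label{eq:sharp}
\beta\|\bpi\|_t\le I_t(\bpi)-\hat{\bmu}(t)^\top\bpi\le\bigl(\beta+\tfrac12\bigr)\|\bpi\|_t .
\end{equation}

For $s\le n$ let $x_s=X_{s,1}+\beta$ and $y_s=X_{s,2}+\beta$. These are independent uniform signs. Put $z_s=-1$ if $x_s=-1$, and $z_s=(1+y_s)/2$ if $x_s=1$. Then $z_s\le x_s$ and $\E[z_s]=-1/4$. Consider the events
\begin{equation}\label{eq:sums}
\sum_{s\le n}x_s\le-1
\qquad\text{and}\qquad
\sum_{s\le n}z_s\le-0.24n .
\end{equation}
The first has probability $1/2$ because $n$ is odd. The second has probability $1-o(1)$ by the law of large numbers. So \eqref{eq:sharp} and \eqref{eq:sums} hold together with probability at least $1/2-o(1)$. Assume that they do, and that $n$ is large.

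\paragraph{Step (3): The run of the algorithm.}
We show by induction that, in every round, each arm has been pulled once, except that some arms $s\le n$ with $x_s=1$ have been pulled twice. This holds in round $d$.

In such a round $t\le2d$, and $\hat\mu_s(t)+\beta\in\{x_s,z_s\}$ is at most $x_s$ for $s\le n$. Hence $\hat{\bmu}(t)^\top\be_s<0$ and $n\,\hat{\bmu}(t)^\top\bw\le\frac12+\sum_sx_s<0$, so $\hat{\bpi}=\bzero$. By \eqref{eq:sharp},
\begin{align*}
I_t(\be_s)&\ge1 &&\text{if } x_s=1 \text{ and } T_s(t)=1,\\
I_t(\be_s)&\le-\tfrac12 &&\text{if } x_s=-1,\\
I_t(\be_s)&\le1-\beta+\bigl(\beta+\tfrac12\bigr)/\sqrt2<0 &&\text{if } T_s(t)=2,\\
I_t(\bw)&\le\bigl(\beta+\tfrac12\bigr)\sqrt d/n<1 .
\end{align*}
As long as an arm of the first kind remains, \eqref{eq:alg} gives $\bu=\be_s$ for such an arm $s$, and both strategies pull it. This completes the induction.

When no such arm remains, $\hat\mu_s(t)+\beta=z_s$ for all $s\le n$. Then
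\[
n\,I_t(\bw)\le\tfrac12-0.24n+\bigl(\beta+\tfrac12\bigr)\sqrt d\le(-0.04+o(1))\,n<0 .
\]
Every nonzero action now has a negative index. By \eqref{eq:alg}, the algorithm stops and outputs $\bzero\ne\bw$. \qed

\end{document}
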